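\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.8cm,right=2.8cm,top=3cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\cs}{\mathbf{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\pair}[2]{(\!(#1,#2)\!)}
\newcommand{\step}[2]{\par\medskip\noindent\textit{\textbf{Step #1:} #2}\par\nopagebreak\smallskip}

\title{A short proof of well-posedness and optimality conditions for a two-dimensional oxytaxis glioblastoma model}
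\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forero-Hern\'andez, Guill\'en-Gonz\'alez and Villamizar-Roa showed that a Keller--Segel model of glioblastoma with logistic growth, posed in a bounded planar domain, has a unique weak-strong solution on each finite time interval. The initial data are nonnegative and lie in $L^2\times H^1$, both controls are bounded, and the antiangiogenic control takes values in $[0,1]$. We give a shorter proof of this theorem. It uses the contraction principle directly in the energy space, with no compactness argument, no $L^p$ maximal regularity for $p\ne2$ and no regularization. The same two lemmas solve the linearized system. From this we recover their results on the existence of optimal controls and on first-order necessary conditions, without differentiating the control-to-state map.
\end{abstract}

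\section{Introduction}

Glioblastoma cells proliferate at a rate that depends on the available oxygen, and they migrate towards better oxygenated tissue. A Keller--Segel type system describing these effects was analyzed in \cite{LRV}. Forero-Hern\'andez, Guill\'en-Gonz\'alez and Villamizar-Roa \cite{FGV} added two therapies to it, proved that the resulting system is well posed for data of low regularity, and studied the optimal choice of the therapies. The purpose of this paper is to give simpler proofs of their well-posedness theorem and of the two control theorems built on it.

Let $\Omega\subset\mathbb R^2$ be a bounded domain of class $C^2$, let $0<T<\infty$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The cell density $u$ and the oxygen concentration $\sigma$ obey
\begin{equation}\label{state}
\begin{cases}
\partial_tu-D_u\Delta u=f(u,\sigma)-\chi\nabla\cdot(u\nabla\sigma)&\text{in }Q,\\
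\partial_t\sigma-D_\sigma\Delta\sigma=g(u,\sigma)&\text{in }Q,\\
\partial_{\mathbf n}u=\partial_{\mathbf n}\sigma=0&\text{on }\Sigma,\\
u(0)=u_0,\quad\sigma(0)=\sigma_0&\text{in }\Omega,
\end{cases}
\end{equation}
with the reaction terms
\[
f(u,\sigma)=\rho(\sigma)u(\alpha-u)-\kappa\cc u\sigma,\qquad
g(u,\sigma)=\gamma(\beta-\sigma)-\frac{A_{ox}u\sigma}{k_{ox}+\sigma}+(1-\cs)S_cu .
\]
The controls $\cc(x,t)$ and $\cs(x,t)$ are the chemotherapy and the antiangiogenic therapy. Throughout, $\chi\ge0$ and the other parameters are positive constants ($\gamma$ is the product $P_{er}S_v$ of \cite{FGV}). The proliferation rate satisfies
\[
\rho\in C^1[0,\infty),\qquad \rho'\text{ is bounded},\qquad \rho\ge\rho_{\min}>0 .
\]
In particular $\rho(\sigma)\le C(1+\sigma)$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. We abbreviate $L^p(0,T;X)$ and $C([0,T];X)$ to $L^p(X)$ and $C(X)$, and set
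\begin{align*}
W_2&=\{v\in C(L^2)\cap L^2(H^1):\ \partial_tv\in L^2((H^1)')\},\\
X_2&=\{v\in C(H^1)\cap L^2(H^2):\ \partial_tv\in L^2(Q)\}.
\end{align*}

\begin{defi}\label{def}
A weak-strong solution of \eqref{state} is a pair of nonnegative functions $[u,\sigma]\in W_2\times X_2$ which takes the initial values, satisfies the equation and the boundary condition for $\sigma$ almost everywhere, and satisfies, for a.e.\ $t$,
\[
\langle\partial_tu,\varphi\rangle+D_u(\nabla u,\nabla\varphi)=\int_\Omega f(u,\sigma)\varphi+\chi(u\nabla\sigma,\nabla\varphi)\qquad\forall\varphi\in H^1(\Omega).
\]
\end{defi}

The main theorem is the following.

\begin{theo}[{\cite[Theorem 1.2]{FGV}}]\label{main}
Suppose that $u_0\in L^2(\Omega)$ and $\sigma_0\in H^1(\Omega)$ are nonnegative, and that $\cc,\cs\in L^\infty(Q)$ with $0\le\cs\le1$. Then \eqref{state} has exactly one weak-strong solution.
\end{theo}

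For the control problem, fix nonnegative weights $k_1,\dots,k_4\in L^\infty(Q)$ and $l_1,l_2\in L^\infty(\Omega)$, targets $\sigma_Q\in L^2(Q)$ and $\sigma_\Omega\in L^2(\Omega)$, and a maximal dose $c_{max}>0$. The cost of a control $[\cc,\cs]$ with state $[u,\sigma]$ is
\[
J=\int_Q\Big(\frac{k_1}2u^2+\frac{k_2}2(\sigma-\sigma_Q)^2+k_3\cc+k_4\cs\Big)
+\int_\Omega\Big(\frac{l_1}2u(T)^2+\frac{l_2}2(\sigma(T)-\sigma_\Omega)^2\Big).
\]
It is to be minimized over
\[
\Uad=\Big\{[\cc,\cs]\in L^\infty(Q)^2:\ 0\le\cc,\cs\le1,\ \int_Q\cc\le c_{max}\Big\}.
\]
A control is \emph{locally optimal} if it minimizes $J$ among the admissible controls in some $L^\infty(Q)^2$-neighborhood of it. This includes local minimizers for any $L^p$ norm.

\begin{theo}[{\cite[Theorem 1.3]{FGV}}]\label{opt}
For initial data as in Theorem \ref{main}, the cost $J$ attains its minimum on $\Uad$.
\end{theo}

Given a control $[\cc^*,\cs^*]$ with state $[u^*,\sigma^*]$, the partial derivatives of the reaction terms along it are
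\begin{align*}
f_u^*&=\rho(\sigma^*)(\alpha-2u^*)-\kappa\cc^*\sigma^*,&
f_\sigma^*&=\rho'(\sigma^*)u^*(\alpha-u^*)-\kappa\cc^*u^*,\\
g_u^*&=(1-\cs^*)S_c-\frac{A_{ox}\sigma^*}{k_{ox}+\sigma^*},&
g_\sigma^*&=-\gamma-\frac{A_{ox}k_{ox}u^*}{(k_{ox}+\sigma^*)^2}.
\end{align*}

\begin{theo}[{\cite[Theorems 1.4 and 3.2]{FGV}}]\label{nec}
For initial data as in Theorem \ref{main}, let $[\cc^*,\cs^*]\in\Uad$ be locally optimal, with state $[u^*,\sigma^*]$. Then the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\partial_tp_1-D_u\Delta p_1-\chi\nabla\sigma^*\cdot\nabla p_1-f_u^*p_1-g_u^*p_2=k_1u^*&\text{in }Q,\\
-\partial_tp_2-D_\sigma\Delta p_2+\chi\nabla\cdot(u^*\nabla p_1)-f_\sigma^*p_1-g_\sigma^*p_2=k_2(\sigma^*-\sigma_Q)&\text{in }Q,\\
\partial_{\mathbf n}p_1=\partial_{\mathbf n}p_2=0&\text{on }\Sigma,\\
p_1(T)=l_1u^*(T),\quad p_2(T)=l_2(\sigma^*(T)-\sigma_\Omega)&\text{in }\Omega
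\end{cases}
\end{equation}
has exactly one solution $[p_1,p_2]\in L^2(H^1)\times L^2(Q)$ in the variational sense \eqref{transp}, and
\begin{equation}\label{VI}
\int_Q\Big((k_3-\kappa u^*\sigma^*p_1)(\bar\cc-\cc^*)+(k_4-S_cu^*p_2)(\bar\cs-\cs^*)\Big)\ge0\qquad\forall[\bar\cc,\bar\cs]\in\Uad .
\end{equation}
Furthermore $p_1\in W_2$ and $p_2\in L^\infty((H^1)')$. If $l_1=0$, then $[p_1,p_2]\in X_2\times W_2$.
\end{theo}

\begin{remark}
The factor $k_{ox}$ in the numerator of $g_\sigma^*$ is absent from the statement in \cite{FGV}, whose proofs are written for $k_{ox}=1$. Here all parameters are kept. In accordance with the hypotheses, we use neither a sign condition on $\cc$ in Theorem \ref{main} nor a second derivative of $\rho$ in Theorem \ref{nec}. By uniqueness, Theorem \ref{main} also gives a solution for $T=\infty$. Its regularity is then local in time, as the steady state $[0,\beta]$ shows it must be.
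\end{remark}

To our knowledge, the only previous proofs of these theorems are those of \cite{FGV}, which follow the scheme of \cite{BGPR}. The state is first constructed for smoother $\sigma_0$, by the Leray--Schauder theorem and $L^p$ maximal regularity with $p>2$. The case $\sigma_0\in H^1$ is then reached by regularization and compactness, and uniqueness is a separate computation. The optimality conditions require two more Leray--Schauder arguments, a Galerkin construction and a differentiability theorem. Recent treatments of related logistic systems also pass through a regularized problem and a compactness argument \cite{HJR,SWY}.

Our proof rests on one inequality. When the $L^2\times H^1$ norm is bounded, the whole right-hand side of \eqref{state}, including its cubic term, obeys the Lipschitz estimate of a quadratic map on $L^4\times W^{1,4}$; see \eqref{lipN}. Some estimate of this kind is needed for uniqueness in any case. We use it also to construct the solution at the given regularity, so that all the constructions listed above can be dropped. The only parabolic existence result we quote is the $L^2$ theory of the heat equation.

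The tools are classical. Ryu and Yagi \cite{RY} treated a controlled Keller--Segel system as a semilinear equation in a product of Hilbert spaces. Lemma \ref{energy} is the uniqueness argument of Ladyzhenskaya and of Lions and Prodi for planar Navier--Stokes flow (see \cite[Chapter III]{Temam}). Lemma \ref{exist} follows the contraction method of Fujita and Kato \cite{FK}. It is an elementary version of results on critical spaces due to Pr\"uss, Simonett and Wilke \cite{PSW} and to Agresti and Veraar \cite[Section 6]{AV}; see \cite{CKPPS} for an application of that theory to local solutions of a stochastic Keller--Segel system. We prove both lemmas in full. The use of positive parts and the test functions in the a priori estimates come from \cite{BGPR,FGV}, and the adjoint state is defined by the transposition method of \cite{LM}. What is new is the reduction of the three theorems to these two lemmas.

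Section 2 contains the whole proof of Theorem \ref{main}, followed by a stability estimate. Section 3 deals with the control problem. The additional regularity of the adjoint state, which is not needed for \eqref{VI}, is proved in the Appendix.

\section{Well-posedness. Proof of Theorem \ref{main}}

We write \eqref{state} as one evolution equation, prove a solvability criterion for such equations, and check its two hypotheses. Constants may depend on $\Omega$, $T$, $\rho$, the parameters and an upper bound for $\|\cc\|_{L^\infty(Q)}$. They never depend on the time $\tau\in(0,T]$ used below.

\step{1}{Formulation as an evolution equation.}

Let $H^2_{\mathbf n}=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$ and
\[
\cV=H^1\times H^2_{\mathbf n}\ \subset\ \cZ=L^4\times W^{1,4}\ \subset\ \cH=L^2\times H^1\ \subset\ \cV'=(H^1)'\times L^2 .
\]
Since $1-\Delta:H^2_{\mathbf n}\to L^2$ is an isomorphism, $\cV'$ is the dual of $\cV$ under the pairing
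\[
\langle h,y\rangle=\langle h_1,u\rangle+(h_2,\sigma-\Delta\sigma),\qquad y=[u,\sigma].
\]
This pairing extends the scalar product of $\cH$, and $\cV$ is dense in $\cH$. In the first component, the divergence of a field $\mathbf v\in L^2(\Omega)^2$ means the functional $\varphi\mapsto-(\mathbf v,\nabla\varphi)$ on $H^1$. Put $\cA y=-[D_u\Delta u,D_\sigma\Delta\sigma]$, and give $\cV$ the equivalent norm
\[
\|y\|_\cV^2=\|y\|_\cH^2+\langle\cA y,y\rangle=\|y\|_\cH^2+D_u\|\nabla u\|_2^2+D_\sigma\big(\|\nabla\sigma\|_2^2+\|\Delta\sigma\|_2^2\big).
\]
We use the spaces
\[
\cE_\tau=C([0,\tau];\cH)\cap L^2(0,\tau;\cV),\qquad \cW_\tau=L^2(0,\tau;\cV)\cap H^1(0,\tau;\cV'),
\]
the norm of $\cE_\tau$ being the sum of the two norms. Ladyzhenskaya's inequality $\|v\|_4^2\le C\|v\|_2\|v\|_{H^1}$, applied to $u$, $\sigma$ and $\nabla\sigma$, gives
\begin{equation}\label{lady}
\|y\|_\cZ^2\le C\|y\|_\cH\|y\|_\cV,\qquad\text{and hence}\qquad\|y\|_{L^4(0,\tau;\cZ)}\le C\|y\|_{\cE_\tau}.
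\end{equation}
We quote two standard linear facts. Here $v_+=\max\{v,0\}$ and $v_-=\min\{v,0\}$.
\begin{itemize}
\item[(L1)] $\cW_\tau\hookrightarrow\cE_\tau$, and $\frac d{dt}\|y\|_\cH^2=2\langle y',y\rangle$ for $y\in\cW_\tau$. For $h\in L^2(0,\tau;\cV')$ and $y_0\in\cH$, the pair of heat equations $y'+\cA y=h$, $y(0)=y_0$, has a unique solution in $\cW_\tau$ \cite[Chapters 1 and 3]{LM}.
\item[(L2)] If $v\in L^2(0,\tau;H^1)\cap H^1(0,\tau;(H^1)')$, then $\|v_-(t)\|_2^2=\|v_-(0)\|_2^2+2\int_0^t\langle\partial_tv,v_-\rangle$ \cite{Wa}.
\end{itemize}
Thus $\cW_T$ consists of the pairs in $W_2\times X_2$ with $\partial_{\mathbf n}\sigma=0$. The weak-strong solutions of \eqref{state} are exactly the nonnegative solutions $y\in\cW_T$ of
\begin{equation}\label{abs}
y'+\cA y=N(t,y),\quad y(0)=y_0,\qquad
N(t,y):=\big[f(u_+,\sigma_+)-\chi\nabla\cdot(u_+\nabla\sigma),\ g(u_+,\sigma_+)\big],
\end{equation}
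where $y_0=[u_0,\sigma_0]$.

\step{2}{A solvability criterion.}

\begin{lemm}\label{energy}
Let $z\in\cW_\tau$, $0\le m\in L^4(0,\tau)$ and $h\in L^2(0,\tau;\cV')$ satisfy
\[
\langle z'+\cA z,z\rangle\le m\|z\|_\cZ\|z\|_\cV+\langle h,z\rangle\quad\text{a.e.\ in }(0,\tau).
\]
Then, with $C$ depending on $m$ only through an upper bound for its $L^4$ norm,
\begin{equation}\label{en}
\|z\|_{\cE_\tau}^2\le C\Big(\|z(0)\|_\cH^2+\int_0^\tau|\langle h,z\rangle|\Big),\qquad
\|z\|_{\cE_\tau}\le C\big(\|z(0)\|_\cH+\|h\|_{L^2(0,\tau;\cV')}\big).
\end{equation}
\end{lemm}

\begin{proof}
By \eqref{lady} and Young's inequality, $m\|z\|_\cZ\|z\|_\cV\le\frac12\|z\|_\cV^2+Cm^4\|z\|_\cH^2$. Therefore
\[
\frac d{dt}\|z\|_\cH^2+\|z\|_\cV^2\le C(1+m^4)\|z\|_\cH^2+2|\langle h,z\rangle| .
\]
Gronwall's lemma gives the first bound. The second follows from $\int_0^\tau|\langle h,z\rangle|\le\|h\|_{L^2(0,\tau;\cV')}\|z\|_{\cE_\tau}$.
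\end{proof}

\begin{lemm}\label{exist}
Let $y_0\in\cH$, and let $F:(0,T)\times\cZ\to\cV'$ be measurable in $t$, with $F(\cdot,0)\in L^2(\cV')$. Consider the problem $y'+\cA y=F(t,y)$, $y(0)=y_0$, and assume the following.
\begin{itemize}
\item[(a)] There are $0\le m\in L^4(0,T)$ and, for each $R$, a constant $C_R$ such that
\[
\|F(t,y)-F(t,\bar y)\|_{\cV'}\le C_R\big(m(t)+\|y\|_\cZ+\|\bar y\|_\cZ\big)\|y-\bar y\|_\cZ\quad\text{whenever }\|y\|_\cH,\|\bar y\|_\cH\le R.
\]
\item[(b)] There is $M$ such that, for every $\tau\le T$, every solution $y\in\cW_\tau$ satisfies $\|y\|_{\cE_\tau}\le M$.
\end{itemize}
Then the problem has exactly one solution in $\cW_T$.
\end{lemm}

\begin{proof}
\emph{Uniqueness.} By (a) and \eqref{lady}, Lemma \ref{energy} applies with $h=0$ to the difference of two solutions in $\cW_\tau$. Hence they coincide.

\emph{Local existence.} If $y,\bar y\in\cE_\tau$ have norm at most $R$, then (a), H\"older's inequality and \eqref{lady} give
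\begin{equation}\label{lipF}
\|F(y)-F(\bar y)\|_{L^2(0,\tau;\cV')}\le C\,C_R\big(\|m\|_{L^4(0,\tau)}+\|y\|_{L^4(0,\tau;\cZ)}+\|\bar y\|_{L^4(0,\tau;\cZ)}\big)\|y-\bar y\|_{\cE_\tau}.
\end{equation}
In particular $F(y)\in L^2(0,\tau;\cV')$. Let $\Gamma y$ be the solution in (L1) with $h=F(y)$, and let $e\in\cW_T$ be the one with $h=0$. Take $y,\bar y$ in the closed ball of $\cE_\tau$ with center $e$ and radius $r\le1$. By Lemma \ref{energy}, and \eqref{lipF} with $R=1+\|e\|_{\cE_T}$,
\begin{align*}
\|\Gamma y-\Gamma\bar y\|_{\cE_\tau}&\le C_0\big(\|m\|_{L^4(0,\tau)}+\|e\|_{L^4(0,\tau;\cZ)}+r\big)\|y-\bar y\|_{\cE_\tau},\\
\|\Gamma e-e\|_{\cE_\tau}&\le C_0\|F(e)\|_{L^2(0,\tau;\cV')},
\end{align*}
where $C_0\ge1$ is independent of $r$ and $\tau$. Fix $r=1/(4C_0)$. The norms of the fixed functions $m$, $e$ and $F(e)$ on the right tend to zero with $\tau$. So, for small $\tau$, the Lipschitz constant is at most $1/2$ and $\|\Gamma e-e\|_{\cE_\tau}\le r/2$. Then $\Gamma$ is a contraction of the ball into itself, and its fixed point is a solution in $\cW_\tau$.

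\emph{Continuation.} Let $\tau^*$ be the supremum of the times $\tau\le T$ for which a solution exists. By uniqueness these solutions define one function $y$ on $[0,\tau^*)$. By (b), and \eqref{lipF} with $\bar y=0$, we have $y\in L^2(0,\tau^*;\cV)$ and $y'=F(y)-\cA y\in L^2(0,\tau^*;\cV')$. Thus $y\in\cW_{\tau^*}$, and $y(\tau^*)\in\cH$ is defined. If $\tau^*<T$, local existence from the time $\tau^*$ extends $y$, a contradiction.
\end{proof}

\step{3}{The map $N$ satisfies (a).}

For $u,\sigma\ge0$,
\begin{equation}\label{der}
|\partial_uf|\le C(1+u)(1+\sigma),\quad|\partial_\sigma f|\le C(1+u)^2,\quad|\partial_ug|\le C,\quad|\partial_\sigma g|\le C(1+u).
\end{equation}
Let $y=[u,\sigma]$ and $\bar y=[\bar u,\bar\sigma]$ in $\cZ$ have $\cH$-norm at most $R$. Put $z=y-\bar y$, $a=1+|u|+|\bar u|$ and $b=1+|\sigma|+|\bar\sigma|$. Then $\|a\|_2\le C_R$ and, since $W^{1,4}\hookrightarrow L^\infty$,
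\begin{equation}\label{ab}
\|ab\|_2+\|a^2\|_{4/3}\le\|a\|_2\big(\|b\|_\infty+\|a\|_4\big)\le C_R\big(1+\|y\|_\cZ+\|\bar y\|_\cZ\big).
\end{equation}
The mean value theorem, \eqref{der} and H\"older's inequality give
\begin{align*}
\|f(u_+,\sigma_+)-f(\bar u_+,\bar\sigma_+)\|_{4/3}&\le C\big(\|ab\|_2\|z_1\|_4+\|a^2\|_{4/3}\|z_2\|_\infty\big),\\
\|g(u_+,\sigma_+)-g(\bar u_+,\bar\sigma_+)\|_2&\le C\big(\|z_1\|_2+\|a\|_2\|z_2\|_\infty\big),\\
\|u_+\nabla\sigma-\bar u_+\nabla\bar\sigma\|_2&\le\|\nabla\sigma\|_4\|z_1\|_4+\|\bar u\|_4\|\nabla z_2\|_4 .
\end{align*}
As $L^{4/3}\hookrightarrow(H^1)'$, we conclude that
\begin{equation}\label{lipN}
\|N(t,y)-N(t,\bar y)\|_{\cV'}\le C_R\big(1+\|y\|_\cZ+\|\bar y\|_\cZ\big)\|y-\bar y\|_\cZ .
\end{equation}
Moreover $N$ is measurable in $t$, and $N(t,0)=[0,\gamma\beta]$.

\step{4}{Solutions of \eqref{abs} are nonnegative and satisfy (b).}

Let $[u,\sigma]\in\cW_\tau$ solve \eqref{abs}.

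\step{4.1}{Sign.}

Test the two equations with $u_-$ and $\sigma_-$, in the $L^2$ duality. The first right-hand side vanishes, because $f(0,\cdot)=0$ and $u_+\nabla u_-=0$. The second is $\int_\Omega(\gamma\beta+(1-\cs)S_cu_+)\sigma_-\le0$. Since the initial data are nonnegative, (L2) gives $u_-=\sigma_-=0$.

\step{4.2}{Bound for $\sigma$.}

From $u(\alpha-u)\le\frac12(\alpha^2-u^2)$ and Young's inequality for $\kappa|\cc|u\sigma$, we get $f\le-\nu u^2+C(1+\sigma^2)$ with $\nu=\rho_{\min}/4$. Also $|g|\le C(1+u+\sigma)$. Testing the first equation with $1$ and the second with $\sigma-\Delta\sigma$, we obtain
\begin{align*}
\frac d{dt}\int_\Omega u+\nu\|u\|_2^2&\le C\big(1+\|\sigma\|_2^2\big),\\
\frac d{dt}\|\sigma\|_{H^1}^2+D_\sigma\|\sigma-\Delta\sigma\|_2^2&\le D_\sigma^{-1}\|g+D_\sigma\sigma\|_2^2\le C_1\big(1+\|u\|_2^2+\|\sigma\|_2^2\big).
\end{align*}
Multiply the first line by $C_1/\nu$ and add it to the second. The terms $\|u\|_2^2$ cancel, so $Y=\|\sigma\|_{H^1}^2+\frac{C_1}\nu\int_\Omega u$ satisfies
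\[
Y'+D_\sigma\|\sigma-\Delta\sigma\|_2^2\le C(1+Y).
\]
By Gronwall's lemma $[0,\sigma]$ is bounded in $\cE_\tau$, uniformly in $\tau$. By \eqref{lady}, so is $\sigma$ in $L^4(0,\tau;W^{1,4})$.

\step{4.3}{Bound for $u$.}

Since $f\le C(1+\sigma)u$, the pair $z=[u,0]$ satisfies
\[
\langle z'+\cA z,z\rangle=\int_\Omega fu+\chi(u\nabla\sigma,\nabla u)\le C\big(1+\|\sigma\|_{W^{1,4}}\big)\|u\|_4\|u\|_{H^1}.
\]
Lemma \ref{energy} and Step 4.2 bound $[u,0]$ in $\cE_\tau$, uniformly in $\tau$. This proves (b).

\medskip
By Lemma \ref{exist}, problem \eqref{abs} has exactly one solution in $\cW_T$, and by Step 4.1 it is nonnegative. Theorem \ref{main} is proved.\hfill$\square$

\medskip
To compare different controls $w=[\cc,\cs]$, we write $N_w$ for $N$. The dependence on $w$ is affine:
\begin{equation}\label{aff}
N_w(y)-N_{\bar w}(y)=K(y)(w-\bar w),\qquad K(y)w:=-[\kappa\cc u_+\sigma_+,\ S_c\cs u_+].
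\end{equation}
The stability estimate of \cite[Theorem 2.1]{FGV} now takes a few lines.

\begin{theo}\label{stab}
Let $q>4/3$, and let the data $(y_0,w)$ and $(\bar y_0,\bar w)$ satisfy the hypotheses of Theorem \ref{main} and lie in a fixed bounded subset of $\cH\times L^\infty(Q)^2$. Then the states satisfy $\|y\|_{\cW_T}\le C$ and
\[
\|y-\bar y\|_{\cW_T}\le C\big(\|y_0-\bar y_0\|_\cH+\|\cc-\bar\cc\|_{L^4(L^q)}+\|\cs-\bar\cs\|_{L^4(Q)}\big).
\]
\end{theo}

\begin{proof}
Step 4 bounds $y$ and $\bar y$ in $\cE_T$. Their difference $z$ solves $z'+\cA z=N_w(y)-N_w(\bar y)+h$, with $h=K(\bar y)(w-\bar w)$. Since $\frac1q+\frac14<1$ and $H^1\hookrightarrow L^r$ for all $r<\infty$,
\[
\|h\|_{L^2(\cV')}\le C\|\bar u\|_{L^4(Q)}\big(\|\bar\sigma\|_{C(H^1)}\|\cc-\bar\cc\|_{L^4(L^q)}+\|\cs-\bar\cs\|_{L^4(Q)}\big).
\]
Lemma \ref{energy} and \eqref{lipN} give the estimate for $z$ in $\cE_T$. The equations and \eqref{lipF} then bound $y'$ and $z'$.
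\end{proof}

\section{Optimal Controls and Necessary Conditions}

\subsection{Existence of a Minimizer. Proof of Theorem \ref{opt}}

The set $\Uad$ is nonempty and weakly-$*$ sequentially compact, and $J\ge0$ on it. Take a minimizing sequence $w_n$, with states $y_n$. By Theorem \ref{stab} we may assume that $w_n\to w^*\in\Uad$ weakly-$*$ and $y_n\rightharpoonup y^*$ in $\cW_T$. In particular $y^*(0)=y_0$.

The embedding $\cV\subset\cZ$ is compact, so the embedding $\cW_T\subset L^2(\cZ)$ is compact by the Aubin--Lions lemma \cite[Chapter III, Theorem 2.1]{Temam}. Write
\[
N_{w_n}(y_n)-N_{w^*}(y^*)=\big(N_{w_n}(y_n)-N_{w_n}(y^*)\big)+K(y^*)(w_n-w^*).
\]
By \eqref{lipN}, the norm of the first term in $L^1(\cV')$ is at most $C\|y_n-y^*\|_{L^2(\cZ)}$, which tends to zero. The second term tends to zero weakly in $L^2(Q)^2$. Hence $y^*$ solves \eqref{abs} with control $w^*$, so it is the state of $w^*$. As a function of $(y,w)\in\cW_T\times L^2(Q)^2$, the cost is convex and continuous, hence weakly lower semicontinuous. Therefore $w^*$ is a minimizer.\hfill$\square$

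\subsection{The Linearized Operator and the Adjoint State}

Fix $w^*\in\Uad$, with state $y^*=[u^*,\sigma^*]$. On $\cW^0=\{z\in\cW_T:z(0)=0\}$ define $Lz=z'+\cA z-Bz$, where
\[
Bz=\big[f_u^*z_1+f_\sigma^*z_2-\chi\nabla\cdot(z_1\nabla\sigma^*+u^*\nabla z_2),\ \ g_u^*z_1+g_\sigma^*z_2\big].
\]
By \eqref{der} and \eqref{ab}, the function $m=C(1+\|y^*\|_\cZ)\in L^4(0,T)$, with $C$ depending on $\|y^*\|_{C(\cH)}$, satisfies
\begin{equation}\label{coef}
\|f_u^*\|_2+\|f_\sigma^*\|_{4/3}+\|g_u^*\|_\infty+\|g_\sigma^*\|_2+\|u^*\|_4+\|\nabla\sigma^*\|_4\le m(t).
\end{equation}

\begin{prop}\label{iso}
The operator $L:\cW^0\to L^2(\cV')$ is an isomorphism.
\end{prop}

\begin{proof}
The H\"older inequalities of Step 3 and \eqref{coef} give $\|Bz\|_{\cV'}\le Cm\|z\|_\cZ$. Thus $L$ is bounded, and for $h\in L^2(\cV')$ the map $F(t,z)=Bz+h$ satisfies (a) of Lemma \ref{exist}. Lemma \ref{energy} gives (b). So $L$ is a bounded bijection between Banach spaces.
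\end{proof}

We identify the dual of $L^2(\cV')$ with $\cY=L^2(H^1)\times L^2(Q)$ through
\[
\pair hp=\int_0^T\langle h_1,p_1\rangle+\int_Qh_2p_2 .
\]
The derivative of $J$ with respect to the state is the functional
\[
\ell(z)=\int_Q\big(k_1u^*z_1+k_2(\sigma^*-\sigma_Q)z_2\big)+\int_\Omega\big(l_1u^*z_1+l_2(\sigma^*-\sigma_\Omega)z_2\big)(T),
\]
which satisfies $|\ell(z)|\le C\|z\|_{\cE_T}$. Multiplying the equations in \eqref{adj} by $z_1$ and $z_2$ and integrating by parts, with the boundary and final conditions, leads to the variational formulation of the adjoint system:
\begin{equation}\label{transp}
p\in\cY,\qquad\pair{Lz}p=\ell(z)\quad\forall z\in\cW^0 .
\end{equation}
As in \cite{FGV}, it is weak for $p_1$ and very weak for $p_2$. By density, it is enough to require it for those $z$ that are smooth in time. By Proposition \ref{iso}, \eqref{transp} has exactly one solution, namely the element of $\cY$ that represents $\ell\circ L^{-1}$.

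\subsection{The Variational Inequality. Proof of Theorem \ref{nec}}

The adjoint state has just been constructed, and its regularity is proved in the Appendix. It remains to prove \eqref{VI}.

Let $w^*$ be locally optimal, let $\bar w\in\Uad$, and put $d=\bar w-w^*$. For $0<\varepsilon\le1$ the control $w^*+\varepsilon d$ is admissible. Write its state as $y^\varepsilon=y^*+\varepsilon z^\varepsilon$. By Theorem \ref{stab}, $z^\varepsilon$ is bounded in $\cW^0$. Since $J$ is quadratic, optimality and \eqref{transp} give, for small $\varepsilon$,
\begin{equation}\label{quot}
0\le\frac{J(y^\varepsilon,w^*+\varepsilon d)-J(y^*,w^*)}\varepsilon=\pair{Lz^\varepsilon}p+\int_Q(k_3d_1+k_4d_2)+O(\varepsilon).
\end{equation}
Let $\Phi=[f,g]$ be the reaction term with control $w^*$, and let $D\Phi$ be its Jacobian matrix in $(u,\sigma)$. Subtracting the two state equations and using \eqref{aff}, we find
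\[
Lz^\varepsilon=K(y^\varepsilon)d+R^\varepsilon z^\varepsilon-\varepsilon\chi\big[\nabla\cdot(z_1^\varepsilon\nabla z_2^\varepsilon),0\big],\qquad
R^\varepsilon=\int_0^1\big(D\Phi(y^*+\theta\varepsilon z^\varepsilon)-D\Phi(y^*)\big)\,d\theta .
\]
By \eqref{lady}, $z^\varepsilon$ is bounded in $L^4(\cZ)$. So the divergence term is $O(\varepsilon)$ in $L^2(\cV')$, and $y^\varepsilon\to y^*$ in $L^4(Q)^2$. In particular $K(y^\varepsilon)d\to K(y^*)d$ in $L^2(Q)^2$.

On $[0,\infty)^2$ the matrix $D\Phi$ is continuous in $y$, and $|D\Phi(y)|\le C(1+|y|^2)$ by \eqref{der}. Every sequence $\varepsilon\to0$ has a subsequence along which $y^\varepsilon$ converges a.e.\ and is dominated in $L^4(Q)$. Dominated convergence therefore gives $R^\varepsilon\to0$ in $L^2(Q)$, and so $R^\varepsilon z^\varepsilon\to0$ in $L^1(Q)^2$.

It follows that $\pair{Lz^\varepsilon}\varphi\to\pair{K(y^*)d}\varphi$ for every $\varphi\in\cY\cap L^\infty(Q)^2$. Such $\varphi$ are dense in $\cY$, and $Lz^\varepsilon$ is bounded in $L^2(\cV')$. Hence the convergence also holds for $\varphi=p$:
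\[
\pair{Lz^\varepsilon}p\longrightarrow-\int_Q\big(\kappa u^*\sigma^*p_1d_1+S_cu^*p_2d_2\big).
\]
Letting $\varepsilon\to0$ in \eqref{quot} gives \eqref{VI}.\hfill$\square$

\appendix
\section{Appendix}

Here we prove the last two assertions of Theorem \ref{nec}.

\begin{lemm}
The solution of \eqref{transp} satisfies $p_1\in W_2$ and $p_2\in L^\infty((H^1)')$. If $l_1=0$, then $p\in X_2\times W_2$.
\end{lemm}

\begin{proof}
\emph{The case $l_1=0$.} More generally, replace $\ell$ by
\begin{equation}\label{gen}
z\mapsto\int_Q\xi\cdot z+\int_\Omega\zeta z_2(T),\qquad\xi\in L^2(Q)^2,\quad\zeta\in L^2(\Omega).
\end{equation}
Reverse time and exchange the components, setting $\eta(t)=[p_2,p_1](T-t)$. With coefficients and sources evaluated at $T-t$, the adjoint system becomes
\begin{align*}
\partial_t\eta_1-D_\sigma\Delta\eta_1&=g_\sigma^*\eta_1+f_\sigma^*\eta_2-\chi\nabla\cdot(u^*\nabla\eta_2)+\xi_2,\\
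\partial_t\eta_2-D_u\Delta\eta_2&=g_u^*\eta_1+f_u^*\eta_2+\chi\nabla\sigma^*\cdot\nabla\eta_2+\xi_1,
\end{align*}
with $\eta(0)=[\zeta,0]\in\cH$. By \eqref{coef} and H\"older's inequality, the part of the right-hand side that is linear in $\eta$ has $\cV'$-norm at most $Cm(T-t)\|\eta\|_\cZ$. So Lemmas \ref{energy} and \ref{exist}, with $D_u$ and $D_\sigma$ exchanged, give a solution $\eta\in\cW_T$.

The corresponding pair $[p_1,p_2]$ lies in $X_2\times W_2$. Test its equations with $z\in\cW^0$ and integrate by parts, which is legitimate in time because all four functions belong to $W_2$. This gives \eqref{transp} for the functional \eqref{gen}. By uniqueness, the solution of that problem lies in $X_2\times W_2$.

\emph{Regularity of $p_1$ for general $l_1$.} Let $\theta(t)=T-t$. Since $\theta Lz=L(\theta z)+z$,
\[
\pair{Lz}{\theta p}=\ell(\theta z)+\int_Qp\cdot z\qquad\forall z\in\cW^0 .
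\]
As $\theta(T)=0$, the right-hand side has the form \eqref{gen}. Hence $\theta p_1\in X_2$, and $\|p_1\|_{H^1}$ is bounded on $(0,T/2)$.

By the spectral theorem, for $0<t\le T$ the Neumann semigroup $e^{tD_\sigma\Delta}$ maps $L^2$ to $H^1$ and to $H^2$ with norms at most $Ct^{-1/2}$ and $Ct^{-1}$. By \eqref{lady} it maps $L^2$ to $W^{1,4}$ with norm at most $Ct^{-3/4}$. Since $g(u^*,\sigma^*)\in L^\infty(L^2)$, Duhamel's formula shows that $\|\sigma^*\|_{W^{1,4}}$ is bounded on $(T/2,T)$. Both factors of
\[
\omega=\big(1+\|\sigma^*\|_{W^{1,4}}\big)\|p_1\|_{H^1}
\]
lie in $L^2(0,T)$, and on each half of $(0,T)$ one of them is bounded. Thus $\omega\in L^2(0,T)$.

Taking $z=[\psi(t)\varphi,0]$ in \eqref{transp}, with $\psi\in C_c^\infty(0,T)$ and $\varphi\in H^1$, shows that the first equation of \eqref{adj} holds for distributions with values in $(H^1)'$. Since $\|f_u^*\|_2\le C(1+\|\sigma^*\|_\infty)$, we have
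\[
\|\nabla\sigma^*\cdot\nabla p_1\|_{4/3}+\|f_u^*p_1\|_{4/3}\le C\omega .
\]
The terms $\Delta p_1$, $g_u^*p_2$ and $k_1u^*$ also lie in $L^2((H^1)')$. Hence so does $\partial_tp_1$, and $p_1\in W_2$.

\emph{Regularity of $p_2$ for general $l_1$.} For $\varphi\in L^2(H^1)$ let $h=[0,\varphi]$ and $z=L^{-1}h$. Then $\langle h,z\rangle=(\varphi,z_2)_{H^1}$, so the first bound in \eqref{en} gives $\|z\|_{\cE_T}\le C\|\varphi\|_{L^1(H^1)}$. Consequently
\[
\Big|\int_Q\varphi p_2\Big|=|\ell(z)|\le C\|\varphi\|_{L^1(H^1)},
\]
and $p_2\in L^\infty((H^1)')$ by duality.
\end{proof}

\end{document}
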